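# Least controller dimension for the heat equation with Dirichlet actuation and point measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katz and Fridman proved that the 1D heat equation with Dirichlet actuation and in-domain point measurement admits a finite-dimensional controller with a prescribed $H^1$ decay rate $\delta$, if the controller dimension is large enough. We study the least dimension among all strictly proper linear time-invariant controllers. We assume that $N_0\ge1$ modes have to be moved and that the sensor is not at a node of these modes. In continuous time we give an explicit formula for the least dimension up to absolute constants, uniformly in the reaction coefficient $a$, the rate and the sensor location. This dimension is unbounded near the nodes. In contrast, under periodic sampling with a long enough period and a piecewise linear hold, dimension $\lceil\sqrt{3(a+\delta)}/\pi\rceil+1$ suffices at each admissible location. For every fixed period and almost every location, the best rate in dimension $n$ is $\pi^2n(n+1)/3-a+O(n^{-1}\log n)$. In this case the least sampled-data dimension is $\sqrt3N_0+O(1)$ as $\delta\to\infty$.

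## I. Introduction

Finite-dimensional compensators for parabolic systems go back at least to [1], [2]. An a priori bound on their dimension, for bounded control and observation operators, appears in [3]. Conditions in the form of linear matrix inequalities (LMIs) were introduced in [4].

Our starting point is Theorem 1 of Katz and Fridman [5], which treats Dirichlet actuation with in-domain point measurement. It gives a controller of dimension $N+1$ whenever a certain LMI holds, and shows that the LMI is feasible for all large $N$. Theorem 2 of [5] is a sampled-data version for short sampling intervals.

Later work includes boundary measurements [6], a small-gain test for the dimension [7], partial pole placement [8] and Galerkin-based reduced-order design with unbounded operators [9]. These papers give sufficient conditions for particular designs. To our knowledge, they leave open which dimension is necessary and how it depends on the sensor location. Sampled-data stabilization without fast sampling is also known (see e.g. [10], [11]), so there our concern is the optimal dimension.

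Under the assumption of [5] on the sensor, we prove the following for strictly proper linear time-invariant controllers.

* The least continuous-time dimension lies between $m/31$ and $2m$, where $m$ is an explicit integer (Theorem 1). For almost every sensor location it is linear in $N_0$ as $\delta\to\infty$. The LMI of [5] needs a dimension exponential in $N_0$ (Proposition 1).
* For a fixed rate, at a small distance $\varepsilon$ from a node of a mode slower than that rate, the least dimension is of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ (Corollary 1). The LMI of [5] needs order at least $\varepsilon^{-2/3}$.
* With slow enough periodic sampling, dimension $\sqrt3N_0+O(1)$ suffices at each admissible location, with a bound that does not depend on the location (Theorem 2).
* For each fixed sampling period and almost every location, we find the best decay rate in dimension $n$ with an error that tends to zero. In this setting the factor $\sqrt3$ is optimal (Theorem 3).

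Several ingredients have antecedents. Cancellation of stable modes is the idea of residual mode filters [2]. Assignment of a multiple closed-loop root is familiar from root optimization [12] and from delay equations [13], where the Pólya–Szegő bound is also used. The role of the arithmetic of the sensor location in observability of the heat equation was found by Dolecki [14].

### A. Notations and mathematical preliminaries

The spaces $L^2$, $H^1$, $H^1_0$ are taken over $(0,1)$, and $\mathrm i$ is the imaginary unit. The Dirichlet eigenvalues and eigenfunctions are $\lambda_k=k^2\pi^2$ and $\phi_k=\sqrt2\sin k\pi x$. We write $|\cdot|_1$ for the $\ell^1$ norm. The letters $c,C$ denote positive constants which may change from line to line. For integers $1\le i\le M$,

$$\prod_{j\le M,\ j\ne i}|i^2-j^2|=\frac{(M-i)!\,(M+i)!}{2i^2}\ge\frac{M!^2}{2i^2}.\tag{1}$$

We need two known results.

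**Lemma 1** ([15, Part III, Problem 206.2]). *Let $f(\omega)=\sum_{j=1}^lP_j(\omega)e^{\mathrm i\beta_j\omega}$, where $\beta_1<\dots<\beta_l$ are real and the $P_j$ are nonzero polynomials. The number of zeros of $f$ in $|\operatorname{Re}\omega|\le r$, counted with multiplicity, differs from $(\beta_l-\beta_1)r/\pi$ by at most $\sum_j(1+\deg P_j)-1$.*

**Lemma 2** (Remez-type inequality, see [16]). *If $\mathcal E\subset(0,1)$ has positive measure, there is $C_{\mathcal E}$ such that $\sup_{\mathbb R}|U|\le C_{\mathcal E}^{D}\sup_{\mathcal E}|U|$ for every trigonometric polynomial $U$ in $\pi x$ of degree at most $D$.*

## II. Continuous-time control of the heat equation

For $a\in\mathbb R$ and $x_*\in(0,1)$, the plant is

$$z_t=z_{xx}+az,\qquad z(0,t)=u(t),\quad z(1,t)=0,\qquad y(t)=z(x_*,t).\tag{2}$$

A controller of dimension $n\ge1$ is a real system

$$\dot\xi=A_c\xi+B_cy,\qquad u=C_c\xi,\qquad \xi(t)\in\mathbb R^n.\tag{3}$$

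It *attains the rate* $\delta>0$ if there are $\delta'>\delta$ and $M_0>0$ such that

$$\|z(\cdot,t)\|_{H^1}+|\xi(t)|\le M_0e^{-\delta't}\big(\|z(\cdot,0)\|_{H^1}+|\xi(0)|\big),\qquad t\ge0,\tag{4}$$

for all initial data in $H^1\times\mathbb R^n$ that satisfy the boundary conditions. Let $n_c$ be the least dimension of such a controller. The controller of [5] has the form (3) with $n=N+1$. We do not require an observer structure.

If $a+\delta<\pi^2$, no control is needed. We therefore assume $a+\delta\ge\pi^2$ and put

$$\rho=\sqrt{a+\delta},\quad N_0=\lfloor\rho/\pi\rfloor,\quad d_k=\rho^2-\lambda_k,\quad \gamma_k=\frac{|\sin k\pi x_*|}{k\sin\pi x_*}\in[0,1].$$

**Assumption 1.** $\gamma_k>0$ for $1\le k\le N_0$.

This is the assumption of [5]. It is necessary, since otherwise the solution $z=e^{(a-\lambda_k)t}\phi_k$, $\xi=0$ violates (4).

Let $m$ be the least integer such that

$$m\ge\rho\qquad\text{and}\qquad\Big(\frac{d_k}{m^2}\Big)^m\le\gamma_k,\quad1\le k\le N_0.\tag{5}$$

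We replace the Laplace variable $s$ by $\lambda=a-s$. With $\theta=1-x_*$, the transfer function of (2) is

$$G(\lambda)=\frac{\sin\theta\sqrt\lambda}{\sin\sqrt\lambda}.$$

Its principal part at $\lambda_k$ is $g_k/(\lambda_k-\lambda)$, where $g_k=2k\pi\sin k\pi x_*$. To the controller we associate

$$q(\lambda)=\det(sI-A_c),\qquad p(\lambda)=-C_c\operatorname{adj}(sI-A_c)B_c,$$

$$\Delta(\lambda)=\frac{q(\lambda)\sin\sqrt\lambda+p(\lambda)\sin\theta\sqrt\lambda}{\sqrt\lambda}.\tag{6}$$

By the controllable canonical form, every real pair with $\deg q=n>\deg p$ occurs, up to a common nonzero constant factor.

**Lemma 3.** *The controller (3) attains the rate $\delta$ if and only if $\Delta$ has no zeros in $\operatorname{Re}\lambda\le\rho^2$.*

*Proof.* As in [5], put $w=z-(1-x)u$. Then

$$w_t=w_{xx}+aw+(1-x)(au-\dot u),\qquad y=w(x_*,t)+\theta u.$$

Thus the generator for $(w,\xi)$ is $\operatorname{diag}(\partial_{xx},0)$, with Dirichlet conditions, plus an operator bounded from $H_0^1\times\mathbb C^n$ to $L^2\times\mathbb C^n$. It has compact resolvent and generates an analytic semigroup, whose growth bound in $H^1_0\times\mathbb C^n$ equals the spectral bound [17, Sections 1.4–1.5]. Each right half-plane contains finitely many eigenvalues.

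An eigenvector for $s=a-\lambda$ has $z=b\sin((1-x)\sqrt\lambda)/\sqrt\lambda$, with $z(0)=C_c\xi$ and $(sI-A_c)\xi=B_cz(x_*)$. The determinant of this linear system for $(b,\xi)$ is $\Delta(\lambda)$. ∎

We now describe the design. Choose integers $N_0\le M\le n$ with $\lambda_{M+1}\ge2\rho^2$, and a number $\lambda_*>\rho^2$ different from all $\lambda_k$. Define $\eta_1,\dots,\eta_{N_0}$ by

$$\Phi(\lambda):=\frac{(2\rho^2-\lambda)^{N_0-1}}{\prod_{i\le N_0}(\lambda_i-\lambda)}=\sum_{i\le N_0}\frac{\eta_i}{\lambda_i-\lambda}.$$

These numbers are nonzero and their sum is $1$. Let $p$ be the polynomial of degree less than $M$ with

$$p(\lambda_i)=\begin{cases}\eta_i(\lambda_*-\lambda_i)^{n+1}/g_i,&i\le N_0,\\0,&N_0<i\le M.\end{cases}\tag{7}$$

Let $-q$ be the Taylor polynomial of $pG$ of order $n$ at $\lambda_*$. Finally, set

$$\eta_k=\frac{g_kp(\lambda_k)}{(\lambda_*-\lambda_k)^{n+1}},\qquad k>N_0.$$

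**Lemma 4.** *Under Assumption 1, if $\sum_{k>M}|\eta_k|<1$, then $\deg q=n$ and the controller $(p,q)$ attains the rate $\delta$.*

*Proof.* Let $E(\lambda)=\sum_{k\ge1}\eta_k/(\lambda_k-\lambda)$. The function

$$\tilde q=(\lambda_*-\lambda)^{n+1}E-pG$$

is entire, because all residues cancel. On the circles $|\lambda|=(j+\frac12)^2\pi^2$, $G$ is uniformly bounded and $E=O(|\lambda|^{-1/2})$. Hence $\tilde q$ is a polynomial of degree at most $n$, and expansion at $\lambda_*$ gives $\tilde q=q$. As $\lambda\to-\infty$ we have $-\lambda E(\lambda)\to1+\sum_{k>M}\eta_k\ne0$ and $pG\to0$. So $\deg q=n$.

We have obtained

$$\Delta(\lambda)=(\lambda_*-\lambda)^{n+1}E(\lambda)\frac{\sin\sqrt\lambda}{\sqrt\lambda}.$$

This is nonzero at $\lambda_1,\dots,\lambda_{N_0}$, since $\eta_i\ne0$. At any other point with $\operatorname{Re}\lambda\le\rho^2$,

$$|\lambda_i-\lambda|\le|2\rho^2-\lambda|\le|\lambda_k-\lambda|,\qquad i\le N_0,\ k>M.$$

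Therefore $|\Phi(\lambda)|\ge|2\rho^2-\lambda|^{-1}>|E(\lambda)-\Phi(\lambda)|$, and $E(\lambda)\ne0$. Lemma 3 applies. ∎

This design is optimal up to an absolute factor.

**Theorem 1.** *Let $a\in\mathbb R$ and $\delta>0$ satisfy $a+\delta\ge\pi^2$, let $x_*$ satisfy Assumption 1, and let $m$ be given by (5). Then*

$$\frac m{31}\le n_c\le2m.$$

*The design (7) with $M=m$, $n=2m$ and $\lambda_*>\rho^2$ close enough to $\rho^2$ attains the rate $\delta$.*

*Proof.* **Upper bound.** The choice $M=m$ satisfies $M\ge N_0$ and $\lambda_{M+1}\ge2\rho^2$. The sum $\sum_{k>m}|\eta_k|$ is continuous in $\lambda_*$ near $\rho^2$, so it suffices to estimate it at $\lambda_*=\rho^2$.

Put $t=\sqrt2\rho/\pi$. For $i\le N_0$, (1) gives

$$|\eta_i|\le\frac{2i^2}{t^2}\,\frac{t^{2N_0}}{N_0!^2}\le e^{2t}\le e^m.$$

Let $k>m$. By (1), the $i$th Lagrange polynomial for the nodes $\lambda_1,\dots,\lambda_m$ has modulus at most $2i^2k^{-2}(ek/m)^{2m}$ at $\lambda_k$. Also $|g_k/g_i|\le k^2/(i^2\gamma_i)$ and $\lambda_k-\rho^2\ge8k^2$. Using (5) and $d_i\le m^2$, we get

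$$|\eta_k|\le2e^m\Big(\frac{ek}m\Big)^{2m}\sum_{i\le N_0}\frac1{\gamma_i}\Big(\frac{d_i}{8k^2}\Big)^{2m+1}\le\frac{N_0}4\Big(\frac{e^3}{64}\Big)^m\Big(\frac mk\Big)^{2m+2}.$$

Since $\sum_{k>m}(m/k)^{2m+2}<1$ and $e^3/64<1/3$, the sum of the $|\eta_k|$ over $k>m$ is less than $m3^{-m}<1$. Lemma 4 gives $n_c\le2m$.

**Lower bound.** Let an arbitrary controller of dimension $n$ attain the rate $\delta$.

*Step 1: counting zeros.* The function $\omega\Delta(\omega^2)$ is an exponential polynomial with extreme frequencies $\pm1$. By Lemma 1, its number of zeros in $|\operatorname{Re}\omega|\le r$ differs from $2r/\pi$ by at most $8n-1$. For $r=\rho$, Lemma 3 shows that the only zero is the simple one at $\omega=0$. Hence

$$\rho\le4\pi n.\tag{8}$$

Order the zeros $\hat\lambda_j$ of $\Delta$ by modulus. The strip with $r=|\hat\lambda_j|^{1/2}$ contains at least $2j+1$ zeros of $\omega\Delta(\omega^2)$. Thus

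$$|\hat\lambda_j|^{1/2}\ge\pi(j-4n).\tag{9}$$

*Step 2: growth of $\Delta$.* Fix $k\le N_0$ with $d_k>0$, and put $\Lambda=16\pi^2n^2$. By (8), $\lambda_k\le\Lambda$ and $d_k\le\Lambda$. Since $\Delta$ has order at most $1/2$, Hadamard's theorem gives

$$\Delta(\lambda)=\Delta(\lambda_k)\prod_j\Big(1-\frac{\lambda-\lambda_k}{\hat\lambda_j-\lambda_k}\Big).$$

Let $\lambda\in[0,\Lambda]$. As $\operatorname{Re}\hat\lambda_j>\rho^2$, each factor has modulus at most $2\Lambda/d_k$. For $j>10n$, (9) gives $|\hat\lambda_j-\lambda_k|\ge\frac59\pi^2(j-4n)^2$, so that $\sum_{j>10n}\Lambda/|\hat\lambda_j-\lambda_k|\le5n$. Consequently,

$$\max_{[0,\Lambda]}|\Delta|\le|\Delta(\lambda_k)|\,(2\Lambda/d_k)^{10n}e^{5n}.\tag{10}$$

*Step 3: interpolation.* From (6),

$$|\Delta(\lambda_j)|=|p(\lambda_j)|\,\gamma_j\,\frac{\sin\pi x_*}{\pi},\qquad j\ge1.\tag{11}$$

The addition formula gives $\sin\pi x_*\le|\sin j\pi x_*|+|\sin(j+1)\pi x_*|$. So for each $l=1,\dots,n$ we can choose $j_l\in\{2l-1,2l\}$ with $\gamma_{j_l}\ge1/(4n)$.

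We have $|j_l^2-j_i^2|\ge|l^2-i^2|$ and $k\le4n$. By (1), the Lagrange polynomials for the nodes $\lambda_{j_1},\dots,\lambda_{j_n}$ have modulus at most $2n^2(4n)^{2n-2}/n!^2$ at $\lambda_k$. These nodes determine $p$, and (11) yields

$$|\Delta(\lambda_k)|\le\gamma_k\,\frac{n^2}2\,\frac{(4n)^{2n}}{n!^2}\max_{[0,\Lambda]}|\Delta|\le\gamma_ke^{6n}\max_{[0,\Lambda]}|\Delta|.$$

Combine this with (10) and divide by $|\Delta(\lambda_k)|\ne0$. Since $32\pi^2e^{1.1}<31^2$,

$$\gamma_k\ge\Big(\frac{d_k}{(31n)^2}\Big)^{10n}\ge\Big(\frac{d_k}{(31n)^2}\Big)^{31n}.$$

This also holds when $d_k=0$. Together with (8), it shows that the integer $31n$ satisfies (5). Hence $m\le31n$. ∎

**Corollary 1.** *Fix $a\in\mathbb R$.*

*(i) Fix $\delta>0$ and a point $x_0\in(0,1)$ with $\phi_k(x_0)=0$ for some $k$ such that $\lambda_k<a+\delta$. As $\varepsilon=|x_*-x_0|\downarrow0$, $n_c$ lies between two positive multiples of $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.*

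*(ii) Fix an irrational $x_*$. Then $n_c\ge N_0/4$ whenever $N_0\geq 1$. Moreover, $n_c=O(N_0)$ as $\delta\to\infty$ if and only if*

$$\sup_{k\ge1}\frac1k\log\frac1{|\sin k\pi x_*|}<\infty.\tag{12}$$

*Condition (12) holds for almost every $x_*$.*

*Proof.* (i) Each $\gamma_k$ with $k\le N_0$ is either bounded below or comparable to $\varepsilon$. The second case occurs for some $k$ with $d_k>0$. Hence $2m\log m\sim\log(1/\varepsilon)$.

(ii) The lower bound follows from (8). Condition (12) is equivalent to $\gamma_k\ge e^{-Ck}$ for some $C$ and all $k$. If it holds, every integer larger than $\max(e,C)\rho$ satisfies (5). Conversely, suppose that $m\le C\rho$ for large $\rho$. Taking $\rho=2k\pi$ in (5) gives $\gamma_k\ge(3/(4C^2))^{2\pi Ck}$ for large $k$. Finally, by the Borel–Cantelli lemma, almost every $x_*$ satisfies $|\sin k\pi x_*|\ge k^{-2}$ for large $k$. ∎

For comparison, the condition in [5, Theorem 1] is the existence of a matrix $P>0$ and a scalar $\alpha>0$ with

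$$\begin{bmatrix}PF+F^TP+2\delta P+\dfrac{4\alpha}{\sqrt N\pi^{3/2}}\tilde K_0^T\tilde K_0&P\mathcal L\\ \mathcal L^TP&-2(\lambda_{N+1}-\rho^2)+\alpha^{-1}\lambda_{N+1}^{3/4}\end{bmatrix}<0.\tag{13}$$

Here $F$ is the state matrix of the loop formed by their controller and the first $N\ge N_0$ modes of $w$. An additive measurement error enters through $\mathcal L$, and $\tilde K_0$ maps the state to $\dot u-au$.

**Proposition 1.** *Under Assumption 1, for any choice of gains, (13) implies*

$$(N+1)^{3/2}\ge\frac{2k\,d_k}{\pi|\sin k\pi x_*|}\prod_{j\le N_0,\ j\ne k}\frac{d_k+d_j}{|d_k-d_j|},\qquad k\le N_0.\tag{14}$$

*In particular, $N+1\ge6^{N_0/3}$ if $N_0\ge2$, and $N+1\ge c\,\varepsilon^{-2/3}$ in the setting of Corollary 1(i).*

*Proof.* By (13) and the bounded real lemma, $F+\delta I$ is Hurwitz and $W(s)=\tilde K_0(sI-F)^{-1}\mathcal L$ satisfies

$$|W(s)|^2\le\frac{\sqrt N\pi^{3/2}}4\Big(\frac{2\lambda_{N+1}}\alpha-\frac{\lambda_{N+1}^{3/4}}{\alpha^2}\Big)\le\frac{\pi^4(N+1)^3}4,\qquad\operatorname{Re}s\ge-\delta.$$

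We have $W=(s-a)/(K^{-1}-G_N)$, where $K$ and $G_N$ are the transfer functions of the controller and of the truncated plant. For $k\le N_0$, $G_N$ has a simple pole at $s_k=a-\lambda_k$ with residue $g_k$. The numerator of $K$ does not vanish at $s_k$, since otherwise $s_k$ would be an eigenvalue of $F$. Thus $W(s_k)=0$ and $W'(s_k)=\lambda_k/g_k$.

Divide $W$ by the Blaschke factors $(s-s_j)/(s+s_j+2\delta)$ with $d_j>0$, and apply the maximum principle at $s_k$. This gives (14), which is trivial if $d_k=0$.

For $k=1$, the factors with $2\le j\le N_0/2$ are at least $6$, and the others are at least $1$. If $N_0\ge2$, then $2d_1/\pi\ge6\pi>6^{3/2}$. Hence $(N+1)^{3/2}\ge6^{N_0/2}$. ∎

## III. Sampled-data control of the heat equation

Let $h>0$ be a sampling period. A sampled-data controller of dimension $n$ is a real system

$$\xi_{j+1}=A_c\xi_j+B_cy(jh),\qquad u(jh)=u_j=C_c\xi_j,\qquad\xi_j\in\mathbb R^n,\tag{15}$$

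with $u$ affine on each interval $[jh,(j+1)h]$. The slope $(u_{j+1}-u_j)/h$ is known at time $jh$, so the controller is causal. This is the generalized hold of [5], with periodic and synchronous sampling. Attainment of a rate is defined by (4), with $\xi(t)=\xi_{\lfloor t/h\rfloor}$.

Put

$$\mu_k=a-\lambda_k,\qquad\zeta_k=e^{\mu_kh},\qquad r_k=g_k\frac{(\zeta_k-1)^2}{h\mu_k^2},\qquad R_n=\sum_{k\ge n}r_k,$$

where $r_k=g_kh$ if $\mu_k=0$. Note that $r_k=O(k^{-3})$.

Apply to (2), starting from rest, the piecewise linear input with values $0,1,0$ at times $0,h,2h$. Let $\psi\in H^1$ and $\tilde\psi\in H^1_0$ be the states at times $h$ and $2h$. The modal equations $\dot z_k=\mu_kz_k+\sqrt2k\pi u$ give $\langle\tilde\psi,\phi_k\rangle\phi_k(x_*)=r_k$. By linearity, $f_j=z(\cdot,jh)-\psi u_j\in H_0^1$ satisfies

$$f_{j+1}=Sf_j+\tilde\psi u_j,\qquad y(jh)=f_j(x_*)+\psi(x_*)u_j,\qquad S\phi_k=\zeta_k\phi_k.$$

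The closed-loop map $\mathcal T:(f_j,\xi_j)\mapsto(f_{j+1},\xi_{j+1})$ is compact on $H^1_0\times\mathbb C^n$. Between sampling times, variation of constants for $w$ bounds $\|z(\cdot,t)\|_{H^1}$ by a multiple of $\|f_j\|_{H^1}+|\xi_j|$. Hence (15) attains the rate $\delta$ if and only if the spectral radius satisfies $\operatorname{spr}\mathcal T<e^{-\delta h}$.

With $\tilde A=A_c+\psi(x_*)B_cC_c$, define in this section

$$q(\zeta)=\det(\zeta I-\tilde A),\qquad p(\zeta)=-C_c\operatorname{adj}(\zeta I-\tilde A)B_c,\qquad\Pi(\zeta)=\prod_{i\le n}(\zeta-\zeta_i).$$

Every real pair with $q$ monic of degree $n>\deg p$ occurs. Eliminating the modes $k>n$ and taking a determinant, we find that the eigenvalues of $\mathcal T$ in $|\zeta|>\zeta_{n+1}$ are the zeros there of

$$\Delta_h=\Pi\Big(q+p\sum_{k\ge1}\frac{r_k}{\zeta-\zeta_k}\Big)=\chi(\zeta)+\sum_{k>n}\frac{\kappa_k}{\zeta-\zeta_k}.\tag{16}$$

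Here $\kappa_k=r_kp(\zeta_k)\Pi(\zeta_k)$, and $\chi$ is a monic polynomial of degree $2n$. Write $\kappa=\sum_{k>n}\kappa_k$.

We will see that $\chi$ can be assigned freely, whereas $\kappa$ is almost the same for all fast controllers. The number $\kappa$ fixes, approximately, the product of $2n+1$ closed-loop eigenvalues. This is what limits the decay rate.

Two limits will be treated together: $h\to\infty$ with $n\ge2$ fixed, and $n\to\infty$ with $h$ fixed. Let $\nu$ denote the large parameter. Constants are independent of $\nu$ and of the controller, and $X\preceq Y$ means that $X\le\nu^CY$ for large $\nu$. We use the properties

$$\frac{\zeta_{k+1}}{\zeta_k}\le e^{-(2k+1)\pi^2h}\quad(k\ge1),\qquad\sum_{k\ge n}|r_k|+\frac1{|R_n|}+\max_{i\le n}\frac1{|r_i|}\preceq1.\tag{17}$$

The first is immediate, and the second will be verified in each case. The first implies that $\prod_{j>i}(1-\zeta_j/\zeta_i)$, $\prod_{j<i}(1-\zeta_i/\zeta_j)$ and all their subproducts lie in $[c,1]$. Put

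$$P_n=\zeta_1\cdots\zeta_n,\qquad\tau_i=\frac{\chi(\zeta_i)}{r_i\zeta_i\Pi'(\zeta_i)^2},\quad i\le n.$$

**Lemma 5.** *Assume (17). For large $\nu$, every real monic $\chi$ of degree $2n$ arises from exactly one pair $(p,q)$, and*

$$\sum_{k>n}|\kappa_k|\preceq P_n^2|\tau|_1,\tag{18}$$

$$\kappa=-P_n^2\Big(\frac{r_nR_{n+1}}{R_n}\sum_{i\le n}\tau_i+O(e^{-c\nu}|\tau|_1)\Big).\tag{19}$$

*Proof.* Let $\ell_i$ be the Lagrange polynomials for the nodes $\zeta_1,\dots,\zeta_n$. Evaluating (16) at $\zeta_i$ and dividing by $\Pi'(\zeta_i)$ gives

$$r_ip(\zeta_i)+\sum_{k>n}r_kp(\zeta_k)\ell_i(\zeta_k)=\frac{\chi(\zeta_i)}{\Pi'(\zeta_i)},\qquad i\le n.\tag{20}$$

In (16), $\chi$ is $\Pi q$ plus a polynomial of degree at most $2n-2$ that depends only on $p$. So once $p$ solves (20), division by $\Pi$ gives a unique monic $q$.

Use the unknowns $\alpha_i=p(\zeta_i)\ell_i(0)$, whose sum is $p(0)$. For $k>n$, the ratios

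$$\frac{\ell_i(\zeta_k)}{\ell_i(0)}=\prod_{j\le n,\ j\ne i}\Big(1-\frac{\zeta_k}{\zeta_j}\Big),\qquad\frac{\Pi(\zeta_k)}{\Pi(0)}=\prod_{j\le n}\Big(1-\frac{\zeta_k}{\zeta_j}\Big)$$

lie in $[1-e^{-c\nu},1]$. Hence, uniformly in $k>n$,

$$p(\zeta_k)=p(0)+O(e^{-c\nu}|\alpha|_1),\qquad\kappa_k=r_k\Pi(0)\big(p(0)+O(e^{-c\nu}|\alpha|_1)\big).\tag{21}$$

Next, $\ell_i(0)=\prod_{j\le n,\,j\ne i}(1-\zeta_i/\zeta_j)^{-1}$. Thus $\ell_n(0)=1+O(e^{-c\nu})$, while $|\ell_i(0)|\le C\zeta_n/\zeta_{n-1}=O(e^{-c\nu})$ for $i<n$.

Multiply (20) by $\ell_i(0)/r_i$ and use $\ell_i(0)=-\Pi(0)/(\zeta_i\Pi'(\zeta_i))$. The system becomes

$$(J+J_1)\alpha=-\Pi(0)\tau,\qquad J=I+\frac{R_{n+1}}{r_n}\mathbf e_n\mathbf 1^T.$$

Here $\mathbf e_n$ is the last coordinate vector, $\mathbf 1$ is the vector of ones, and $J_1$ has $\ell^1$ operator norm $O(e^{-c\nu})$. Since $R_n=r_n+R_{n+1}$,

$$J^{-1}=I-\frac{R_{n+1}}{R_n}\mathbf e_n\mathbf 1^T,\qquad\mathbf 1^TJ^{-1}=\frac{r_n}{R_n}\mathbf 1^T.$$

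By (17), $\|J^{-1}\|\preceq1$. So the system is uniquely solvable, $|\alpha|_1\preceq P_n|\tau|_1$, and

$$p(0)=-\Pi(0)\Big(\frac{r_n}{R_n}\sum_i\tau_i+O(e^{-c\nu}|\tau|_1)\Big).$$

Now (21) and $\Pi(0)^2=P_n^2$ give (18) and (19). ∎

Our controller is obtained by solving (20) with $\chi=\zeta^{2n}$. For this choice, $\tau_i$ equals

$$\Gamma_{i,n}:=\frac{\zeta_i}{r_i}\prod_{j\le n,\ j\ne i}\Big(1-\frac{\zeta_j}{\zeta_i}\Big)^{-2},$$

and (17) gives

$$|\Gamma_{i,n}|\le\frac{C\zeta_i}{|r_i|}\prod_{j<i}\Big(\frac{\zeta_i}{\zeta_j}\Big)^2\le\frac{C\zeta_1e^{-ci^3}}{|r_i|}.\tag{22}$$

Hence $|\tau|_1\preceq\zeta_1$. Define the geometric mean $\bar\zeta_n=(\zeta_1P_n^2)^{1/(2n+1)}$. Then

$$-\frac1h\log\bar\zeta_n=\frac{\lambda_1+2\sum_{i\le n}\lambda_i}{2n+1}-a=\frac{\pi^2n(n+1)}3-a+\frac{\pi^2}{2n+1}.\tag{23}$$

By (16) and (18), $|\zeta\Delta_h(\zeta)-\zeta^{2n+1}|\preceq\bar\zeta_n^{\,2n+1}$ for $|\zeta|\ge2\zeta_{n+1}$. Since $\bar\zeta_n\ge\zeta_n\ge2\zeta_{n+1}$ for large $\nu$, this controller satisfies

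$$\operatorname{spr}\mathcal T\le\nu^{C/n}\bar\zeta_n.\tag{24}$$

We first let $h\to\infty$.

**Theorem 2.** *Let $a\in\mathbb R$ and $\delta>0$ satisfy $a+\delta\ge\pi^2$, and let $x_*$ satisfy Assumption 1. There is $h_0=h_0(a,\delta,x_*)$ such that, for every $h\ge h_0$, the rate $\delta$ is attained by a controller (15) of dimension at most*

$$\Big\lceil\frac{\sqrt{3(a+\delta)}}\pi\Big\rceil+1.$$

*Proof.* The modes with $g_k=0$ span an invariant subspace of $\mathcal T$ and do not affect the other coordinates. Their eigenvalues $\zeta_k$ are less than $e^{-\delta h}$ by Assumption 1. Remove these modes and renumber the rest. Infinitely many remain, because $g_k$ and $g_{k+1}$ cannot both vanish.

Renumbering can only increase the $\lambda_k$ and their gaps. Thus (16) and the first part of (17) remain valid, and the last equality in (23) becomes "$\ge$".

Let $n_0=\lceil\sqrt3\rho/\pi\rceil\ge2$. For $k\ge n_0$ we have $\mu_k<0$. By dominated convergence, $hR_n\to\sum_{k\ge n}g_k/\mu_k^2$ as $h\to\infty$, for each $n\ge n_0$. The limits for $n_0$ and $n_0+1$ differ, so one of them is nonzero. Fix the corresponding $n$.

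For large $h$ we have $|R_n|\ge c/h$, $|r_i|\ge c/h$ for $i\le n$, and $\sum_{k\ge n}|r_k|\le C$. Hence (17) holds with $\nu=h$. By (23) and (24), the reduced map has spectral radius at most

$$h^C\exp\Big(-h\Big(\frac{\pi^2n(n+1)}3-a\Big)\Big).$$

Since $\pi^2n(n+1)/3>a+\delta$, this is less than $e^{-\delta h}$ for large $h$. ∎

Now fix $h$ and let $n\to\infty$. For irrational $x_*$ put $\Gamma_i=\lim_{n\to\infty}\Gamma_{i,n}$.

**Lemma 6.** *Fix $a\in\mathbb R$ and $h>0$. For almost every $x_*$, the series $\Gamma=\sum_{i\ge1}\Gamma_i$ converges absolutely, and*

$$\Gamma\ne0,\qquad|\sin n\pi x_*|\ge n^{-2}\ \text{ and }\ |R_n|\ge n^{-5}\ \text{ for all large }n.\tag{25}$$

*Proof.* Write $x=x_*$. The bound on the sines follows from the Borel–Cantelli lemma. With (22), it gives absolute convergence.

We have $r_k=\beta_k\sin k\pi x$, where $\beta_k>0$ is independent of $x$ and $\beta_k=\beta k^{-3}+O(k^{-5})$ with $\beta=2/(\pi^3h)$. On a compact interval $I\subset(0,1)$, two summations by parts give

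$$\sum_{k\ge n}\frac{e^{\mathrm ik\pi x}}{k^l}=\frac{e^{\mathrm in\pi x}}{n^l(1-e^{\mathrm i\pi x})}+O(n^{-l-1}),\qquad l=2,3.$$

With $\vartheta=(n-\frac12)\pi x$, it follows that

$$n^3R_n(x)=\frac{\beta\cos\vartheta}{2\sin(\pi x/2)}+O(1/n),\qquad n^2R_n'(x)=-\frac{\pi\beta\sin\vartheta}{2\sin(\pi x/2)}+O(1/n).$$

For large $n$, the set $\{x\in I:|R_n(x)|<n^{-5}\}$ is covered by the $O(n)$ intervals where $|\cos\vartheta|\le1/2$. On each of them $|R_n'|\ge cn^{-2}$. So this set has measure $O(n^{-2})$, and the Borel–Cantelli lemma gives the bound on $R_n$.

Finally, $\Gamma(x)=\sum_k\omega_k/\sin k\pi x$, where the $\omega_k$ are independent of $x$ and $0<\omega_k\le Ce^{-ck^3}$. Suppose that $\Gamma=0$ on a set $\mathcal E$ of positive measure. Shrinking $\mathcal E$, we may assume that $|\sin k\pi x|\ge ck^{-2}$ on $\mathcal E$ for all $k$. The trigonometric polynomial

$$U_M(x)=\Big(\prod_{k\le M}\sin k\pi x\Big)\sum_{k\le M}\frac{\omega_k}{\sin k\pi x}$$

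has degree at most $M^2$, and $|U_M|\le Ce^{-cM^3}$ on $\mathcal E$. By the maximum principle and Lemma 2,

$$|U_M(\mathrm i)|\le e^{\pi M^2}\sup_{\mathbb R}|U_M|\le C(e^\pi C_{\mathcal E})^{M^2}e^{-cM^3}\to0.$$

But $|U_M(\mathrm i)|=\big(\prod_{k\le M}\sinh k\pi\big)\sum_{k\le M}\omega_k/\sinh k\pi\ge\omega_1>0$, a contradiction. ∎

Let $\delta_n$ be the supremum of the rates attained by controllers (15) of dimension $n$.

**Theorem 3.** *Fix $a\in\mathbb R$ and any $h>0$. Let $x_*$ satisfy (25), as almost every $x_*$ does. Then*

$$\delta_n=\frac{\pi^2n(n+1)}3-a+O\Big(\frac{\log n}n\Big),\qquad n\to\infty,$$

*where the implied constant may depend on $a,h,x_*$. The controller given by (20) with $\chi=\zeta^{2n}$ achieves this asymptotic value.*

*Proof.* By (25), condition (17) holds with $\nu=n$. The lower bound on $\delta_n$ follows from (23) and (24).

For the converse, take any controller of dimension $n$. Let $\sigma$ be the largest modulus of a root of the monic polynomial

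$$\Psi(\zeta)=\zeta\chi(\zeta)+\kappa,$$

which has degree $2n+1$. Then $|\kappa|\le\sigma^{2n+1}$, and the coefficient of $\zeta^{2n-l}$ in $\chi$ has modulus at most $\binom{2n+1}l\sigma^l$. Therefore

$$|\chi(\zeta_i)|\le2^{2n+1}\max(\zeta_i,\sigma)^{2n},\qquad\Big|\frac{\chi(\zeta_i)}{\zeta_i^{2n}}-1\Big|\le\Big(1+\frac\sigma{\zeta_i}\Big)^{2n+1}-1.\tag{26}$$

Also

$$\zeta_i\Pi'(\zeta_i)^2\ge c\,\zeta_i^{2(n-i)+1}\prod_{j<i}\zeta_j^2\ge\frac{cP_n^2}{\zeta_n}.$$

With (22), this yields

$$|\tau_i|\preceq4^n\Big(e^{-ci^3}+\frac{\sigma^{2n}\zeta_n}{P_n^2}\Big).\tag{27}$$

Moreover, (23) shows that

$$\zeta_n/\bar\zeta_n\le e^{-cn^2},\qquad\bar\zeta_n/\zeta_i\le e^{-cn^2}\quad(i\le n/2).\tag{28}$$

*Step 1: $\Psi$ has a large root.* We claim that

$$\sigma\ge n^{-C/n}\bar\zeta_n.\tag{29}$$

We may assume that $\sigma\le\bar\zeta_n$. Then $\sigma^{2n}\zeta_n/P_n^2\le\zeta_1\zeta_n/\bar\zeta_n$, and (27), (28) give $\sum_{i>n/2}|\tau_i|=o(1)$. For $i\le n/2$, (26) and (28) give

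$$\tau_i=\Gamma_{i,n}(1+o(1))=\Gamma_i(1+o(1)).$$

These estimates are uniform in $i$ and in the controller. Hence $|\tau|_1=O(1)$ and $\sum_i\tau_i=\Gamma+o(1)$. By (19) and (25), $|\kappa|\ge n^{-C}P_n^2$. Since $|\kappa|\le\sigma^{2n+1}$ and $\zeta_1$ is fixed, (29) follows.

*Step 2: a closed-loop eigenvalue lies near this root.* By (28) and (29), $\zeta_n/\sigma\le e^{-cn^2}$ and $P_n^2\preceq\sigma^{2n+1}$. For $|\zeta|\ge\sigma/2$, (16), (18) and (27) give

$$|\zeta\Delta_h(\zeta)-\Psi(\zeta)|=\Big|\sum_{k>n}\frac{\kappa_k\zeta_k}{\zeta-\zeta_k}\Big|\preceq4^n\big(P_n^2+\sigma^{2n}\zeta_n\big)\frac{\zeta_{n+1}}\sigma.$$

Thus $|\zeta\Delta_h-\Psi|\le e^{-cn^2}\sigma^{2n+1}$ in this region.

Take a root of $\Psi$ of modulus $\sigma$, and consider the circles about it with radius at most $\sigma/n$. One of them stays at distance at least $\sigma/(6n^2)$ from all roots. Indeed, the excluded radii have total length at most $(2n+1)\sigma/(3n^2)<\sigma/n$. On that circle, for large $n$,

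$$|\Psi|\ge\Big(\frac\sigma{6n^2}\Big)^{2n+1}>e^{-cn^2}\sigma^{2n+1}.$$

By Rouché's theorem, $\Delta_h$ has a zero inside the circle. Therefore

$$\operatorname{spr}\mathcal T\ge(1-1/n)\,\sigma\ge(1-1/n)\,n^{-C/n}\bar\zeta_n.$$

Taking logarithms and using (23) gives the upper bound on $\delta_n$. ∎

**Corollary 2.** *In the setting of Theorem 3, the least dimension of a controller (15) that attains the rate $\delta$ is $\sqrt3N_0+O(1)$ as $\delta\to\infty$.*

*Proof.* Adding a decoupled state with zero dynamics shows that $\delta_n$ is nondecreasing. The least dimension is the least $n$ with $\delta_n>\delta$. By Theorem 3 it equals $\sqrt3\rho/\pi+O(1)$. ∎

**Remark 1.** The results concern dimension and decay rate only. We do not bound the constant $M_0$ in (4) or the controller coefficients, and we make no claim about robustness. Unlike [5, Theorem 2], Theorems 2 and 3 do not cover variable or asynchronous sampling.

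## IV. Numerical examples

*Example 1.* For $a=10$ and $\delta=0.1$, the LMI of [5] was reported feasible with $N=4$, that is, with five controller states. Take instead $\delta=4.8$, so that $N_0=1$. Apply Lemma 4 with $M=n=1$ and $\lambda_*=3\pi^2/2$. For every $x_*\in(0,1)$,

$$\sum_{k\ge2}|\eta_k|\le\sum_{k\ge2}\frac{k^2}{4(k^2-3/2)^2}\le\frac{16}{25}\Big(\frac{\pi^2}6-1\Big)<1.$$

Thus one state is enough for the rate $4.8$ at every sensor location. The controller is

$$G'(\lambda_*)\big(\dot u+(\lambda_*-a)u\big)=G(\lambda_*)u-y.$$

For $x_*=1/2$ it is approximately $\dot u=-10.475u-3.921y$.

*Example 2.* Let $a=100$, $\delta=1$ and $x_*=1/2+10^{-6}$. Then $N_0=3$ and $m=13$. The table lists the resulting bounds.

| Design | Controller dimension |
|---|---|
| LMI of [5], by (14) with $k=2$ | more than $2\cdot10^5$ |
| Continuous time, Theorem 1 | at most $26$ |
| Sampled data with a long enough period, Theorem 2 | at most $7$ |

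## V. Conclusions

For strictly proper linear time-invariant controllers, the requirement that the dimension be large enough has been replaced by matching upper and lower bounds. In continuous time they hold up to absolute constants at every admissible sensor location. Under periodic sampling with a piecewise linear hold, they give the optimal decay rate up to a vanishing error, for every period and almost every location. The sharp constant in Theorem 1, and the least dimension under variable sampling, remain open.
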